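# Random Feature Amplification in Depth: Each Layer Squares the Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that depth can make a problem tractable for stochastic gradient descent (SGD) even when a small two-layer network represents the solution. We consider clusters in $\mathbb R^d$ with arbitrary labels and adversarial label noise. We train all weights of a wide, suitably scaled tanh network with $L+2$ layers by online SGD on the logistic loss. For every fixed $L$, SGD reaches the noise rate in polynomial time once the squared distance between clusters exceeds $d^{2^{-L}}$, up to a polynomial in the number of clusters. For wide networks and small steps this exponent is sharp: below it, SGD makes no progress on a many-cluster version of XOR, even over exponentially long runs. This gives a strict depth hierarchy for learning. The hierarchy is created by gradient noise, and it disappears when exact gradients are used. Our proof shows that the noise amplifies random features without using the labels, and that every additional layer squares the amplification.

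## 1 Introduction

Most proofs that depth helps a neural network concern what the network can represent. They choose a target with compositional structure that a shallow network cannot express efficiently. Much less is known about whether depth helps gradient methods find a solution that a shallow network can already express.

Cluster data is a natural place to ask this question. Frei, Chatterji and Bartlett [FCB23] studied two-layer ReLU networks on four noisy XOR clusters and showed that gradient descent amplifies the weak correlations present at initialization. If the within-cluster covariance is normalized to $I_d$, their result needs a squared separation $\Delta^2$ of order at least $d$. A random neuron then already distinguishes the clusters. They asked whether amplification has an analogue in deeper networks, and whether it extends to more clusters.

In this work we answer both questions and find that they are linked. With many clusters, the labels can be uncorrelated with every low-degree polynomial, and the expected gradient carries almost no information. Amplification can still occur through the fluctuations of the gradient, and this kind of amplification compounds with depth. Up to factors polynomial in the number of clusters, we obtain the following picture.

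| Network and algorithm | Squared separation |
|---|---|
| $L+2$ layers, wide, small steps, exact gradients | $d$ is necessary, for every $L$ |
| Two-layer ReLU, any step-sizes, SGD on the initial plateau | $d^{1/2}$ is necessary |
| $L+2$ layers, wide, small steps, SGD | $d^{2^{-L}}$ is necessary and sufficient |

The lower layers of our network stay almost linear, so the added depth contributes only to optimization.

The proof rests on one observation. When the last hidden layer has large weights, the gradients that it sends backward are nearly orthogonal from one sample to the next. Each sample is then written into a fresh direction of every lower layer, and the dynamics can be solved. Let $\Sigma$ be the second moment matrix of the inputs. The first layer learns the metric $\Sigma$. A layer whose inputs carry the metric $G$ learns the metric $G\Sigma G$. After $L$ layers the metric is comparable to $\Sigma^{2^L-1}$, and a squared separation $\Delta^2$ has become $(\Delta^2)^{2^L}$. The random features of the last hidden layer become useful when this exceeds the total noise $d$.

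### 1.1 Related work

Two-layer networks on XOR clusters are studied in [Ref+21, FCB23, Xu+24]. For inputs with a spiked covariance, two-layer networks benefit from the spike [Ba+23, Mou+23]. In [Ba+23], with $O(d)$ samples, the sufficient spike size approaches $d$ as the information exponent of the target grows. The preprint [GM26] treats deep networks on Gaussian mixtures along trajectories that stay near initialization.

Benefits of depth under gradient training have been proved for radial or hierarchical targets [SL22, RZG23, AL23, NDL23, Dan+25, Dan26]. Arora, Cohen and Hazan [ACH18] showed that extra linear layers act as a preconditioner, and our recursion contains that preconditioner. Feature kernels of deep linear networks after one step are computed in [BH26]. To our knowledge, no earlier work gives a sharp threshold at every depth for a target that a small two-layer network represents.

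SGD can outperform noisy full-batch methods on specially constructed networks [AS20], and the shape of its noise matters in quadratic models [Hao+21]. Training on random labels aligns the first layer with the principal components of the data [Mae+20]. Decorrelated backward signals are the *shattered gradients* of [Bal+17], where they are an obstacle to training. Orthogonal initialization with a small input scale follows [PSG17].

Our two-layer lower bound adapts the martingale approach of Barzilai and Shamir [BS26]. The hard distribution uses moment matching as in [DKS17], and our uniform kernel approximation follows [RR07].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The integer $L\ge1$ is fixed, and $d$ is sufficiently large. A sample $(x,y)$ is generated as follows.

1. Draw one of at least two clusters, choosing cluster $k$ with probability $p_k$.
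2. Set $x=\mu_k+z$, where $z$ is independent of $k$ and log-concave, with mean zero and covariance $I_d$.
3. Cluster $k$ has a clean label $\tilde y_k\in\{\pm1\}$. Obtain $y$ by flipping it with a probability that may depend arbitrarily on $(k,x)$.

Let $\eta_k=\mathbb P(y\ne\tilde y_k\mid k)$, $\eta=\sum_kp_k\eta_k$ and $\Sigma=\mathbb E[xx^\top]$.

Our hard instance is $\mathrm{XOR}_n(\rho)$, for $n\ge2$. Here $z$ is Gaussian, $k$ is uniform on $\{0,\dots,2n-1\}$, and
$$\mu_k=\rho\big(\cos(\pi k/n)U_1+\sin(\pi k/n)U_2\big),\qquad y=(-1)^k,$$
for orthonormal $U_1,U_2$. Let $\Pi$ be the projection onto their span. The case $n=2$ is the cluster geometry of [FCB23].

The network has $L$ hidden layers of width $m$, one hidden layer of width $M$, and an output layer. Padding $x$ with zeros, we set
$$h_0=x/M,\qquad h_l=\tanh(W_lh_{l-1}),\qquad f(x;\theta)=\frac{\omega}{\sqrt M}\sum_{j=1}^Ma_j\tanh(\langle V_j,h_L\rangle+b_j).$$
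The hyperparameters are $m$, a bias range $H$, and a number $\chi$ that sets the relative speed of the output layer. They determine
$$R=m^{16},\qquad M=m^{64},\qquad \Gamma=\sqrt{2R/(3Hm)},\qquad \omega=\sqrt{\chi\Gamma}.$$
We have not optimized these exponents. Each $W_l$ starts at an orthogonal matrix, for example a uniformly random one. Independently,
$$V_j\sim\mathsf N(0,R^2M^2I_m),\qquad b_j\sim\mathsf{Unif}[-RH,RH],\qquad a_j\sim\mathsf N(0,(m\omega)^{-2}).$$

Let $\ell(s)=\log(1+e^{-s})$ and $\mathcal L(f)=\mathbb E\,\ell(yf(x))$. All weights are trained together for $T$ steps, with one fresh sample per step. Writing $f_t=f(\cdot;\theta_t)$,
$$\theta_{t+1}=\theta_t+\alpha_tr_t\nabla_\theta f(x_t;\theta_t),\qquad r_t=-y_t\ell'(y_tf_t(x_t))=\frac{y_t-\tanh(f_t(x_t)/2)}2.$$
The step-sizes are deterministic. We measure them by $\gamma_t=\Gamma\alpha_t$ and put $\tau_t=\frac14\sum_{s<t}\gamma_s^2$.

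The dynamics will be described by the polynomials
$$g_0=1,\qquad g_l(s)=1+\int_0^s\big(g_0+\dots+g_{l-1}\big)^2.\tag{1}$$
They have nonnegative coefficients, and $g_L$ has degree $D=2^L-1$.

Let $C$ be a sufficiently large constant depending only on $L$. Constants in $O(\cdot)$ may depend on $L$ but not on $C$. For $K\ge2$, $\Delta>0$ and $\varepsilon\in(0,1/2)$, we use the following assumptions.

- **(A1)** $\|\mu_k\|\le d$ for all $k$.
- **(A2)** $p_k\ge1/K$, $\|\mu_k\|\le K\Delta$, and $\|\mu_k-\mu_{k'}\|\ge\Delta$ for $k\ne k'$.
- **(A3)** $\eta_k\le1/2-\varepsilon$ for all $k$.
- **(A4)** $H\ge2d^3\,g_L\big(d^4\sum_{t<T}\gamma_t^2\big)^{1/2}$.
- **(A5)** $0\le\gamma_t\le H^{-C}$ and $0<\chi\le H^{-C}$.
- **(A6)** $(TH)^C\le m\le e^{\sqrt d}$.

The first three concern the data, and (A2) allows at most $K$ clusters. Assumption (A4) makes the biases cover the range of the activations. Assumptions (A5) and (A6) say that the steps are small and the network is wide. Since $T$ can be large, they allow both the lower layers and the output to change by large amounts.

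## 3 Main results

Our first theorem shows that each layer takes a square root of the separation needed for learning. Let
$$\Phi(\nu)=\mathbb E\,\ell(y\nu_k),\qquad \Phi^*=\inf_\nu\Phi(\nu).$$
Thus $\Phi^*$ is the best loss of a predictor that is told the cluster. It is zero when there is no label noise.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold and*
$$\Delta^2\ge(K/\varepsilon)^C\,d^{2^{-L}}.$$
*There are $H$, $\chi$, $T$ and a step-size that is lowered once, at a time $T_1$, with the following properties. They depend only on $(L,d,K,\Delta,\varepsilon)$, they satisfy (A4) and (A5), and $H,T$ are bounded by a polynomial in $d$ that depends only on $L$. For every width satisfying (A6), and for $t$ uniform on $\{T_1,\dots,T-1\}$, with probability at least $1-\varepsilon$,*
$$\mathbb P\big(yf_t(x)\le0\big)\le\eta+\varepsilon\qquad\text{and}\qquad\mathcal L(f_t)\le\Phi^*+\varepsilon.$$

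With the smallest permitted width, the sample size, network size and running time are all polynomial in $d$. The next theorem shows that the exponent $2^{-L}$ is sharp, and that it is due to gradient noise.

**Theorem 3.2.** *Fix $\beta<2^{-L}$. There is $c>0$ such that the following holds on $\mathrm{XOR}_n(\rho)$ whenever $n\le d^c$ and $1\le\rho^2\le d^\beta$. For all hyperparameters satisfying (A4)–(A6) with $m\le e^n$, with probability at least $1-1/d$,*
$$\mathcal L(f_t)\ge\log2-1/d\qquad\text{for all }t\le T.$$
*If each stochastic gradient is replaced by the population gradient, the same conclusion holds for every fixed $\beta<1$.*

For two-layer ReLU networks we can remove the restrictions on step-size, initialization scale and minimum width. For any loss $\tilde\ell$, put $r_t=-y_t\tilde\ell'(y_tf_t(x_t))$. We say that SGD is *on the plateau* at time $t$ if
$$\sum_{s<t}(r_s-y_s/2)^2\le1/16.$$
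For the correlation loss $-s/2$ this always holds. For the hinge loss $(1-s)_+/2$ it holds until an example is classified with margin one. For the logistic loss it holds while $\sum_{s<t}f_s(x_s)^2\le1$. The network of Theorem 3.1 is still on the plateau at time $T_1$, when it has finished learning its features.

**Theorem 3.3.** *Fix $\beta<1/2$. There is $c>0$ such that the following holds on $\mathrm{XOR}_n(\rho)$ whenever $\log d\le n\le d^c$ and $1\le\rho^2\le d^\beta$. Train $\sum_ja_j(\langle w_j,x\rangle+b_j)_+$, with at most $e^n$ neurons, by online SGD from $w_j\sim\mathsf N(0,\sigma_j^2I_d)$, where $\sigma_j>0$. The step-sizes, output weights and biases may be arbitrary functions of the past. With probability at least $1-e^{-n}$, at every time $t\le e^n$ on the plateau and for all $a',b'$,*
$$\mathcal L\Big(\sum_ja_j'(\langle w_j(t),\cdot\rangle+b_j')_+\Big)\ge\log2-e^{-n}\sum_j|a_j'|\,\|w_j(t)\|.$$

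Together these theorems separate every depth from the smaller ones.

**Corollary 3.4 (Depth hierarchy).** *Fix $L\ge2$. Let $\rho^2=d^{3/2^{L+1}}$ and $n=\lfloor d^c\rfloor$, with $c>0$ sufficiently small. On $\mathrm{XOR}_n(\rho)$:*

1. *A two-layer ReLU network with $2n$ neurons has error $o(1)$.*
2. *SGD with $L+2$ layers reaches loss $o(1)$ in polynomial time, with probability $1-o(1)$.*
3. *With between $3$ and $L+1$ layers, the loss stays above $\log2-1/d$ with probability $1-o(1)$, for all hyperparameters allowed in Theorem 3.2. These include runs of length $\exp(\Omega(d^c))$. The same holds for population gradient descent at every fixed depth.*
4. *Two-layer ReLU networks obey the lower bound of Theorem 3.3.*

*Proof.* For part 1, use
$$\sum_k(-1)^k\Big(\langle\mu_k,x\rangle/\rho-\rho\,\frac{1+\cos(\pi/n)}2\Big)_+.$$
Only the neuron of the correct cluster is active when $\|\Pi z\|<\rho/n^2$. For part 2, apply Theorem 3.1 with $K=2n$, $\Delta=2\rho/n$ and $\varepsilon=1/n$. Parts 3 and 4 follow from Theorems 3.2 and 3.3, because $3/2^{L+1}<2^{-(L-1)}\le1/2$. ∎

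The mechanism is visible in the features themselves. The next proposition makes no assumption on the labels.

**Proposition 3.5.** *Under (A1) and (A4)–(A6), the following holds with probability at least $1-1/d$. At every time $t\le T$ with $\chi\sum_{s<t}\gamma_s\le H^{-C}$, and for all $\|x\|,\|x'\|\le d^2$,*
$$\big|M^2\langle h_L(x),h_L(x')\rangle-x^\top g_L(\tau_t\Sigma)\,x'\big|\le1/d.$$

## 4 Proofs

This section states the lemmas and explains how they fit together. The remaining details are in the appendices. Assumptions (A1) and (A4)–(A6) are in force, and we put $N=TH$. Any factor $N^{O(1)}$ is then at most a small power of $m$. Also, (A4) gives $H\ge d^3$ and $\sum_t\gamma_t^2\le H^2$.

We use two facts about log-concave $z$ with mean zero and identity covariance [LV07]. Its one-dimensional marginals have density at most one, and $\mathbb P(\|z\|>s\sqrt d)\le e^{1-s}$. Hence, for independent inputs $x,x'$,
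$$\mathbb P(\|x\|>d^2)\le e^{1-d},\qquad\mathbb E\|x\|^4=O(d^4),\qquad\mathbb E\|x-x'\|^{-1/2}=O(1).\tag{2}$$

### 4.1 Random Initialization and Shattered Gradients

We rescale by setting $u_l=Mh_l$. At initialization write
$$V_j=RMv_j,\qquad b_j=R\bar b_j,\qquad\omega a_j=\zeta_j/m.$$
Then $v_j$ and $\zeta$ are standard Gaussian, and $\bar b_j$ is uniform on $[-H,H]$. Define
$$z_j(u)=R(\langle v_j,u\rangle+\bar b_j),\qquad\psi(u)=M^{-1/2}(\tanh z_j(u))_{j\le M}.$$
The top two layers initially compute $F(u)=\langle\zeta,\psi(u)\rangle/m$. Their normalized gradient is $\xi(u)=\nabla F(u)/\Gamma=J(u)\zeta$, where $J(u)$ has columns
$$\sqrt{3HR/(2mM)}\,\tanh'(z_j(u))\,v_j.$$
Finally, let $\mathcal B=\{u\in\mathbb R^m:\|u\|\le H/d\}$ and
$$\kappa(u,u')=\mathbb E_{v,\bar b}\big[\operatorname{sgn}(\langle v,u\rangle+\bar b)\operatorname{sgn}(\langle v,u'\rangle+\bar b)\big].$$

**Lemma 4.1.** *With probability at least $1-1/m$, we have $\|v_j\|\le2\sqrt m$ and $|\zeta_j|\le m/2$ for all $j$, the map $\xi$ is $m^{65}$-Lipschitz, and for all $u,u'\in\mathcal B$:*

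- *(a) $|\langle\psi(u),\psi(u')\rangle-\kappa(u,u')|\le1/m$ and $\|\psi(u)-\psi(u')\|^2\le2\|u-u'\|/H+2/m$.*
- *(b) $\frac RM\sum_j\tanh'(z_j(u))\le1$.*
- *(c) $\|J(u)J(u)^\top-I/m\|\le m^{-2}$ and $\|J(u)J(u')^\top\|\le m^{-8}(1+\|u-u'\|^{-1/2})$.*
- *(d) $|F(u)|\le m^{-1/3}$.*

By (a), the features vary slowly with $u$. By (c), their derivatives decorrelate very quickly. We need the second property at whichever linear map the lower layers have reached, so we prove it uniformly. Call $P\in\mathbb R^{m\times d}$ *admissible* if its singular values lie in $[1/2,H/d^3]$.

**Lemma 4.2.** *With probability at least $1-2/m$, Lemma 4.1 holds and, for every admissible $P$ and unit vector $e$,*
$$\mathbb E_x\Big[\mathbf 1_{\|x\|\le d^2}\Big((\|\xi(Px)\|-1)^2+\langle\xi(Px),e\rangle^2\Big)\Big]=O(1/m).$$

### 4.2 A Recursion for the Hidden Layers

Rotate the coordinates of each layer so that $W_l(0)=I$. The $v_j$ remain standard Gaussian. For the lower layers we use only the following bounds, which survive rotation:
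$$\|\tanh w\|\le\|w\|,\qquad\|\tanh w-w\|\le\|w\|^3,\qquad\|\operatorname{diag}(\tanh'w)-I\|\le\|w\|^2.\tag{3}$$
Let $\Lambda_l$ be the Jacobian of the $l$-th activation at $x_t$. Backpropagation reads
$$W_l(t+1)=W_l(t)+\gamma_tr_t\,\delta_{l,t}\,u_{l-1}(x_t)^\top,\tag{4}$$
where $\delta_{L,t}=\Lambda_L\nabla_{u_L}f_t/\Gamma$ and $\delta_{l-1,t}=\Lambda_{l-1}W_l(t)^\top\delta_{l,t}$.

Let $Q_0$ be the inclusion of $\mathbb R^d$ in $\mathbb R^m$, and let $P_t=W_L(t)\cdots W_1(t)Q_0$. Let $\mathcal V_t$ be the span of $\mathbb R^d$ and all $\delta_{l,s}$ and $e_s$ with $s<t$. Here $e_t$ is the normalized projection of $\xi(P_tx_t)$ onto $\mathcal V_t^\perp$, or any unit vector of $\mathcal V_t^\perp$ if this projection vanishes.

We compare SGD with a linear network whose backward vector is exactly $e_t$. With $Q_0(t)=Q_0$, define
$$\bar W_l(t)=I+\sum_{s<t}\gamma_sr_s\,e_s(Q_{l-1}(s)x_s)^\top,\qquad Q_l(t)=\bar W_l(t)Q_{l-1}(t).$$
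Write $G_l(t)=Q_l(t)^\top Q_l(t)$, $S_l=G_0+\dots+G_{l-1}$ and $Q(t)=Q_L(t)$.

**Lemma 4.3.** *For $s\le t$ we have $Q_l(s)^\top Q_l(t)=G_l(s)$, and*
$$G_l(t)=I+\sum_{s<t}\gamma_s^2r_s^2\,S_l(s)\,x_sx_s^\top\,S_l(s).\tag{5}$$
*If $\|x_s\|\le d^2$ for all $s<t$, then the singular values of $Q(t)$ lie in $[1,H/(2d^3)]$.*

*Proof.* We show by induction on $l$ that
$$Q_l(t)=Q_0+\sum_{s<t}\gamma_sr_s\,e_sx_s^\top S_l(s).$$
The $e_s$ are orthonormal and orthogonal to $\mathbb R^d$, so this formula implies both identities at level $l$. The first identity then gives
$$Q_{l+1}(t)=Q_l(t)+\sum_{s<t}\gamma_sr_s\,e_sx_s^\top G_l(s),$$
which is the formula at level $l+1$.

A left Riemann sum of an increasing function is at most its integral. A second induction therefore gives $\|G_l(t)\|\le g_l(d^4\sum_{s<t}\gamma_s^2)$. Now use (A4) and $G_L(t)\succeq I$. ∎

The labels enter (5) only through $r_s^2$, which is close to $1/4$ while the output is small. To control the sampling error in (5), let $\bar S_l(s)=\sum_{i<l}g_i(\tau_s\Sigma)$ and
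$$Y_l(t)=\frac14\sum_{s<t}\gamma_s^2\,\bar S_l(s)(x_sx_s^\top-\Sigma)\bar S_l(s).$$

**Definition 4.4.** The run is *good up to time $t$* if:

1. the conclusions of Lemma 4.2 hold;
2. $\|x_s\|\le d^2$ and $\|\xi(P_sx_s)-e_s\|\le m^{-1/4}$ for all $s<t$;
3. $\|Y_l(s)\|\le H^{-C/2}$ for all $l\le L$ and $s\le t$.

Call this event $\mathcal E_t$. The events $\mathcal E_t$ decrease in $t$, and $\mathcal E_t$ is determined before sample $t$ is drawn. The change in the output weights is tracked by
$$\hat a_t=\chi\sum_{s<t}\gamma_sr_s\,\psi(Q(s)x_s).$$

**Lemma 4.5.** *We have $\mathbb P(\mathcal E_T)\ge1-O(d^{-2})$. On $\mathcal E_t$, $|f_t|\le\sqrt M$ everywhere, and for all $\|x\|\le d^2$ the network at time $t$ satisfies*
$$\|u_L(x)-Q(t)x\|\le m^{-1/10},\qquad|f_t(x)-\langle\hat a_t,\psi(Q(t)x)\rangle|\le m^{-1/10}.$$

**Condition 4.6.** The run is *quiet* at time $t$ if $\sum_{s<t}\gamma_s^2|r_s^2-1/4|\le H^{-C/50}$.

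**Lemma 4.7.** *On $\mathcal E_t$, if the run is quiet at time $t$, then $\|G_L(t)-g_L(\tau_t\Sigma)\|\le d^{-6}$.*

We have $|r_s^2-1/4|\le|f_s(x_s)|$ and $\|\psi\|\le1$. Lemma 4.5 therefore shows that, on $\mathcal E_t$,
$$\max_{s<t}\|\hat a_s\|\le H^{-C/40}\quad\Longrightarrow\quad\text{the run is quiet at time }t.\tag{6}$$
Since $\|\hat a_t\|\le\chi\sum_{s<t}\gamma_s$, Proposition 3.5 follows from (6) and Lemmas 4.5 and 4.7.

### 4.3 The Last Hidden Layer Above and Below the Threshold

Above the threshold, $Q(t)$ maps the clusters to sets that are small compared with the distances between them. The output layer can then assign them arbitrary values.

**Lemma 4.8.** *Suppose Lemma 4.1 holds. Let $\bar\mu_k\in\mathcal B$ be between $2$ and $K$ points at pairwise distance at least $\bar\Delta\ge1$, where $K\le d$. For any values $\nu_k$, there is $a^\star$ with*
$$\langle a^\star,\psi(\bar\mu_k)\rangle=\nu_k\ \text{ for all }k,\qquad\|a^\star\|^2\le5K^4H\|\nu\|_\infty^2/\bar\Delta.$$

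Once the step-size is lowered, the lower layers almost stop, because their motion is governed by $\sum\gamma_t^2$. The output layer keeps learning, because its motion is governed by $\sum\gamma_t$. A regret bound against $a^\star$ then proves Theorem 3.1.

Below the threshold, almost all neurons are too weakly aligned to detect the labels. For $\mathrm{XOR}_n(\rho)$, call $w\ne0$ *weak* if $\rho\|\Pi w\|\le\|w\|$. Put $\iota_n=\sqrt{2/(n-1)!}$.

**Lemma 4.9.** *Let $w$ be a weak unit vector. If $\mathbb E\varphi(Z)^2\le1$ for $Z\sim\mathsf N(0,1)$, then $|\mathbb E[y\varphi(\langle w,x\rangle)]|\le\iota_n$. Moreover, for every $b$ and every unit vector $e$,*
$$\big|\mathbb E\big[y\langle e,x\rangle\mathbf 1_{\langle w,x\rangle>b}\big]\big|\le(1+\rho)\iota_n.$$

For Theorem 3.2 we show that weak features keep the output small. By (6) and Lemma 4.7, a small output in turn keeps the features weak.

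## 5 Discussion

We have shown that random feature amplification has a deep analogue, in which each layer squares the signal-to-noise ratio. The effect does not use the labels. This is why it tolerates adversarial label noise and applies to any labeling of the clusters.

The results have clear limits. Our scaling is far from those used in practice, and the polynomials have large degree. The lower bounds concern the logistic loss and specific algorithms, since principal component analysis finds the relevant plane of $\mathrm{XOR}_n(\rho)$ directly. Theorem 3.3 does not cover reused samples or training after the plateau.

Theorem 3.2 needs small steps and a width that is large compared with the length of the run. We expect that some restriction on the steps is necessary. Recursion (5) suggests that one very large step, taken after many small ones, could cancel the isotropic part of $\Sigma$. We have not proved this.

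It remains open whether the squaring law holds under standard initializations, where gradients might be shattered by many moderate layers in place of one steep layer.

## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 4.1

The bounds on $v_j$ and $\zeta_j$ are Gaussian tail bounds. Given them, termwise differentiation shows that $F$ is $m^{49}$-Lipschitz and $\xi$ is $m^{65}$-Lipschitz.

Consider the averages over $j$ of $\tanh z_j(u)\tanh z_j(u')$, of $\tanh'z_j(u)$, and of the entries of $\tanh'z_j(u)\tanh'z_j(u')v_jv_j^\top$. The summands are independent with sub-exponential norm $O(1)$. By Bernstein's inequality, each average deviates from its mean by more than $m^{-31}$ with probability $e^{-\Omega(m^2)}$.

A $1/M$-net of $\mathcal B$ has $e^{O(m\log m)}$ points, and the averages and their means are $O(Rm^{3/2})$-Lipschitz. So every average is within $m^{-30}$ of its mean, uniformly on $\mathcal B$. In particular, $J(u)J(u')^\top$ is within $m^{-13}$ of its mean in spectral norm. It remains to compute the means.

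(a) Replacing $\tanh$ by $\operatorname{sgn}$ changes the mean by $O(1/R)$. Given $v$, the two signs differ with probability at most $|\langle v,u-u'\rangle|/(2H)$. Hence $1-\kappa(u,u')\le\|u-u'\|/H$. The second claim follows because $\|\psi\|\le1$.

(b) Integration over $\bar b_j$ gives $R\,\mathbb E\tanh'z_j(u)\le1/H$.

(c) We have $\int(\tanh')^2=4/3$. Thus $\mathbb E[(\tanh'z_j(u))^2\mid v_j]\le2/(3HR)$, with relative error $O(e^{-RH})$ when $|\langle v_j,u\rangle|\le H/2$. This event fails with probability at most $2e^{-d^2/8}$. Cauchy–Schwarz and (A6) now give the first claim.

For the second claim, use $\int\tanh'(s)\tanh'(s+w)\,ds=O(e^{-|w|})$. The norm of the mean of $J(u)J(u')^\top$ is then at most
$$O(1/m)\sup_{\|e\|=1}\mathbb E\big[e^{-R|\langle v,u-u'\rangle|}\langle v,e\rangle^2\big]=O\big(m^{-1}(R\|u-u'\|)^{-1/2}\big),$$
again by Cauchy–Schwarz.

(d) Given all $(v_j,\bar b_j)$, the variable $F(u)$ is a centered Gaussian of variance at most $m^{-2}$. Its absolute value exceeds $m^{-1/3}/2$ with probability at most $2e^{-m^{4/3}/8}$. Take a union bound over the net and use the Lipschitz bound. ∎

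### A.2 Proof of Lemma 4.2

Condition on $(v_j,\bar b_j)_j$ satisfying Lemma 4.1(c), and fix $P$ and $e$. Put $J_x=\mathbf 1_{\|x\|\le d^2}J(Px)$. Then $\|J_x\|^2\le2/m$. By Lemma 4.1(c), admissibility and (2),
$$\|\mathbb E_xJ_x^\top J_x\|^2\le\mathbb E_{x,x'}\|J_xJ_{x'}^\top\|_F^2\le2\,\mathbb E_{x,x'}\|J_xJ_{x'}^\top\|=O(m^{-8}).$$

Let $\Psi(\zeta)$ be the square root of the expectation in the lemma. By the triangle inequality, $\Psi$ is Lipschitz with constant
$$\sqrt2\,\|\mathbb E_xJ_x^\top J_x\|^{1/2}=O(m^{-2}).$$
For $J=J(u)$ with $u\in\mathcal B$, we have $\mathbb E_\zeta\langle J\zeta,e\rangle^2\le2/m$ and
$$\mathbb E_\zeta(\|J\zeta\|-1)^2\le\mathbb E_\zeta(\|J\zeta\|^2-1)^2=2\|JJ^\top\|_F^2+(\operatorname{tr}JJ^\top-1)^2=O(1/m).$$
Thus $\mathbb E\Psi=O(m^{-1/2})$. By Gaussian concentration, $\Psi$ exceeds its mean by $m^{-1/2}$ with probability $e^{-\Omega(m^3)}$.

The set of pairs $(P,e)$ has an $M^{-2}$-net of size $e^{O(md\log m)}\le e^{m^2}$. Take a union bound over this net. The bound extends to all pairs because $\xi$ is $m^{65}$-Lipschitz and $\|\xi\|\le m^{49}$. ∎

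### A.3 Proof of Lemma 4.5

We prove by induction on $t$ that, on $\mathcal E_t$,
$$\|\delta_{l,s}-e_s\|\le N^{O(1)}m^{-1/4}\le1\qquad\text{for all }l\text{ and all }s<t.\tag{7}$$
Assume (7). Steps 1–3 apply at every time up to $t$ and to every $\|x\|\le d^2$.

**Step 1: the lower layers are almost linear.** Since $\|\delta_{l,s}\|\le2$, (3) and (4) give
$$\|W_l\|\le1+2N\max_{s<t}\|u_{l-1}(x_s)\|,\qquad\|u_l\|\le\|W_l\|\,\|u_{l-1}\|.$$
By induction on $l$, all these quantities are $N^{O(1)}$. The same holds for $\|\bar W_l\|$. Then (3) gives
$$\|u_l(x)-W_l\cdots W_1x\|+\|\Lambda_l-I\|\le N^{O(1)}M^{-2}.$$

**Step 2: they follow the linear recursion.** Subtracting the two updates,
$$\|W_l-\bar W_l\|\le\sum_{s<t}\Big(\|\delta_{l,s}-e_s\|\,\|u_{l-1}(x_s)\|+\|u_{l-1}(x_s)-Q_{l-1}(s)x_s\|\Big).$$
Induction on $l$ bounds $\|W_l-\bar W_l\|$, $\|u_l(x)-Q_lx\|$ and $\|P_t-Q(t)\|$ by $N^{O(1)}m^{-1/4}$. By Lemma 4.3, $P_t$ is admissible, and both $u_L(x)$ and $Q(t)x$ lie in $\mathcal B$.

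**Step 3: the top gradient barely changes.** One step moves $\omega a_j$ by at most $\chi\gamma_s/\sqrt M$. Its total movement is at most $N/\sqrt M$, so $|\omega a_j|\le1$ and $|f_t|\le\sqrt M$.

Since $\|h_L\|\le1$, each of $b_j$ and $V_j$ moves by at most $N/(\Gamma\sqrt M)$. For $u\in\mathcal B$, the $j$-th preactivation therefore stays within $2N/(\Gamma\sqrt M)$ of $z_j(u)$. For small $w$ we have $|\tanh'(s+w)-\tanh'(s)|\le4|w|\tanh'(s)$. Summing over the neurons and using Lemma 4.1(b),
$$\|\nabla_uf_t(u)-\nabla F(u)\|\le O(N\sqrt m)\cdot\frac RM\sum_j\tanh'z_j(u)+\frac N{\Gamma M}=O(N\sqrt m).$$
As $\Gamma\ge m^7$, this gives $\|\nabla_uf_t(u)/\Gamma-\xi(u)\|\le m^{-6}$.

The change in the preactivations alters $f_t$ by at most $2N/\Gamma$. By Step 2 and Lemma 4.1(a), the last hidden layer divided by $\sqrt M$ is within $N^{O(1)}m^{-1/8}$ of $\psi(Q(s)x)$ at each time $s\le t$. Hence $\omega a(t)$ is within $N^{O(1)}m^{-1/8}$ of $\zeta/m+\hat a_t$. Together with Lemma 4.1(d), this yields
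$$|f_t(x)-\langle\hat a_t,\psi(Q(t)x)\rangle|\le m^{-1/3}+N^{O(1)}m^{-1/8}\le m^{-1/10}.$$

**Step 4: closing the induction.** On $\mathcal E_{t+1}$, Steps 1 and 3 and the Lipschitz bound on $\xi$ give $\|\nabla_{u_L}f_t/\Gamma-e_t\|\le2m^{-1/4}$ at $x_t$. Since $e_t$ is orthogonal to every earlier $\delta_{l,s}$, (4) gives $W_l(t)^\top e_t=e_t$ exactly. Therefore
$$\delta_{l-1,t}-e_t=\Lambda_{l-1}W_l(t)^\top(\delta_{l,t}-e_t)+(\Lambda_{l-1}-I)e_t.$$
This proves (7) for $s=t$. The resulting exponent of $N$ comes only from Step 1, which used only $\|\delta_{l,s}\|\le2$. It therefore does not grow with $t$.

**Step 5: the probability of a good run.** On $\mathcal E_t$, the matrix $P_t$ is admissible. Both $P_t$ and $\mathcal V_t$ are independent of $x_t$, and $\dim\mathcal V_t=O(N)$. For $\xi=\xi(P_tx_t)$,
$$\|\xi-e_t\|\le2\|\operatorname{proj}_{\mathcal V_t}\xi\|+\big|\|\xi\|-1\big|.$$
Apply Lemma 4.2 to an orthonormal basis of $\mathcal V_t$ and use Markov's inequality. Part 2 of Definition 4.4 then fails at step $t$ with conditional probability at most $e^{1-d}+O(Nm^{-1/2})$. Over $T$ steps these probabilities sum to at most $d^{-2}$.

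Finally, $Y_l$ is a martingale with
$$\mathbb E\|Y_l(T)\|_F^2\le H^{O(1)}\sum_s\gamma_s^4\le H^{O(1)-2C}.$$
By Doob's inequality, part 3 fails with probability $O(d^{-2})$. ∎

### A.4 Proof of Lemma 4.7

Let $E_l=\max_{s\le t}\|G_l(s)-g_l(\tau_s\Sigma)\|$, so that $E_0=0$. The quantities $\|x_s\|$, $\|\Sigma\|$, $\|S_l\|$, $\|\bar S_l\|$ and $\sum_s\gamma_s^2$ are all $H^{O(1)}$. Make four replacements in (5).

1. Replace $S_l$ by $\bar S_l$, at cost $H^{O(1)}\max_{i<l}E_i$.
2. Replace $r_s^2$ by $1/4$, at cost $H^{O(1)-C/50}$, since the run is quiet.
3. Replace $x_sx_s^\top$ by $\Sigma$, at cost $\|Y_l\|\le H^{-C/2}$.
4. Replace the resulting Riemann sum by its integral, at cost $H^{O(1)-2C}$, by (A5).

By (1), the result at time $s$ is $g_l(\tau_s\Sigma)$. Induction on $l$ gives $E_L\le H^{O(1)-C/50}\le d^{-6}$. ∎

### A.5 Proof of Lemma 4.8

For $v\sim\mathsf N(0,I_m)$, a given pair of projections $\langle v,\bar\mu_k\rangle$ lies within $\bar\Delta/K^2$ with probability at most $0.8/K^2$. So with probability at least $1/2$, all projections are $\bar\Delta/K^2$-separated and lie in $[-H/2,H/2]$.

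Fix such a $v$ and a vector $q$. The step function
$$\bar b\mapsto\sum_kq_k\operatorname{sgn}(\langle v,\bar\mu_k\rangle+\bar b)$$
has a jump of size $2\|q\|_\infty$. On one side of this jump, its absolute value is at least $\|q\|_\infty$ on an interval of length $\bar\Delta/K^2$. The interval lies in $[-H,H]$, because $\bar\Delta\le2H/d$. Hence
$$\sum_{k,k'}q_kq_{k'}\kappa(\bar\mu_k,\bar\mu_{k'})\ge\frac{\bar\Delta\|q\|^2}{4HK^3}.$$
By Lemma 4.1(a), the Gram matrix of the $\psi(\bar\mu_k)$ has least eigenvalue at least $\bar\Delta/(5HK^3)$. Take $a^\star$ to be the minimum-norm interpolant. ∎

### A.6 Proof of Theorem 3.1

**Hyperparameters.** For the first phase set
$$H=2d^3g_L(5d^4)^{1/2},\qquad T_1=\lceil4H^{2C}\rceil,\qquad\chi=T_1^{-2},\qquad\gamma_t=2/\sqrt{T_1}\quad(t<T_1).$$
Let $c_L$ be the leading coefficient of $g_L$, and let $\varepsilon_0=c_0\varepsilon^4$ for a small absolute constant $c_0$. Define
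$$\bar\Delta^2=\frac{c_L}2\Delta^2\Big(\frac{\Delta^2}{2K}\Big)^D,\qquad B^2=\frac{5K^4H}{\bar\Delta\varepsilon_0^2},\qquad\Theta=\frac{B^2}{\varepsilon_0}.$$
The second phase has $T_2=\lceil\Theta^2T_1^5\rceil$ steps, with $\gamma_t=\Theta T_1^2/T_2$.

Since $\Delta\le2d$, the hypothesis forces $K/\varepsilon\le(2d)^{2/C}$. It follows that $1\le\bar\Delta\le H$ and $1\le B\le H$, so $T=T_1+T_2$ is polynomial in $d$. We have $\tau_{T_1}=1$, and the second phase contributes at most $1/T_1$ to $\sum\gamma_t^2$. Thus (A4) and (A5) hold.

**The clusters separate.** Work on $\mathcal E_t$ with $t\ge T_1$. For $s<T_1$, Lemma 4.5 gives $|f_s(x_s)|\le3T_1^{-3/2}$. So SGD is on the plateau at time $T_1$, and the run is quiet at time $t$. Lemma 4.7 gives
$$\|G_L(t)-g_L(\Sigma)\|\le2d^{-6}.$$
By Lemma 4.3, it follows that $\|Q(t)-Q(T_1)\|^2=\|G_L(t)-G_L(T_1)\|\le4d^{-6}$. Also, since $\Sigma\succeq I$,
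$$\tfrac12c_L\Sigma^D\preceq G_L(t)\preceq O(1)\,\Sigma^D.$$

Put $\bar\mu_k=Q(T_1)\mu_k$. For $w=\mu_k-\mu_{k'}$, (A2) gives $\Sigma\succeq ww^\top/(2K)$. By Jensen's inequality,
$$w^\top\Sigma^Dw\ge\|w\|^2\big(\|w\|^2/(2K)\big)^D.$$
The points $\bar\mu_k$ are therefore $\bar\Delta$-separated.

At most $K$ eigenvalues of $\Sigma$ differ from one, and each is at most $2K^2\Delta^2$. Using $D+1=2^L$ and the hypothesis on $\Delta$,
$$\mathbb E_{k,x}\|Q(t)x-\bar\mu_k\|^2\le\operatorname{tr}G_L(t)+1=O\big(d+K(2K^2\Delta^2)^D\big)\le(\varepsilon/K)^{C/2}\bar\Delta^2.$$
For large $C$, Lemma 4.1(a), Lemma 4.5 and (2) now give
$$\mathbb E_{k,x}\|\psi(Q(t)x)-\psi(\bar\mu_k)\|\le\frac{\varepsilon_0^2}B,\qquad\mathbb E_x|f_t(x)-\langle\hat a_t,\psi(Q(t)x)\rangle|\le\varepsilon_0^2.\tag{8}$$

**The output layer learns.** Truncating the optimal logits at $\pm\log(1/\varepsilon_0)$ gives $\nu^\star$ with $\Phi(\nu^\star)\le\Phi^*+\varepsilon_0$. Lemma 4.8 provides an interpolant $a^\star$ of $\nu^\star$ with $\|a^\star\|\le B$. It is determined at time $T_1$.

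In the second phase,
$$\hat a_{t+1}=\hat a_t+\lambda r_t\psi(Q(t)x_t),\qquad\lambda=\Theta/T_2\le\varepsilon_0.$$
If sample $t$ comes from cluster $k$, convexity of $\ell$ gives
$$r_t\big(f_t(x_t)-\nu_k^\star\big)\le\ell(y_t\nu_k^\star)-\ell(y_tf_t(x_t)).$$
Let $\mathbb E_t$ average over sample $t$. Expanding the square and using (8), on $\mathcal E_t$ we obtain
$$\mathbb E_t\|\hat a_{t+1}-a^\star\|^2\le\|\hat a_t-a^\star\|^2+2\lambda\big(\Phi^*-\mathcal L(f_t)+3\varepsilon_0\big).$$
Multiply by $\mathbf 1_{\mathcal E_t}\ge\mathbf 1_{\mathcal E_{t+1}}$ and sum over $t$. Since $\|\hat a_{T_1}-a^\star\|\le2B$, $\mathcal L\ge0$ and $\Phi^*\le\log2$,
$$\frac1{T_2}\sum_{t=T_1}^{T-1}\mathbb E\big[\mathbf 1_{\mathcal E_t}(\mathcal L(f_t)-\Phi^*)\big]\le5\varepsilon_0,\qquad\mathbb E\big[\mathbf 1_{\mathcal E_t}\|\hat a_t\|\big]=O\big(B/\sqrt{\varepsilon_0}\big).\tag{9}$$

Define $\nu^t_k=\langle\hat a_t,\psi(\bar\mu_k)\rangle$ and $A_t=\mathbb E_{k,x}|f_t(x)-\nu_k^t|$. By (8) and (9), $\mathbb E[\mathbf 1_{\mathcal E_t}A_t]=O(\varepsilon_0)$. Also $|\mathcal L(f_t)-\Phi(\nu^t)|\le A_t$. Hence the nonnegative variable
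$$Z_t=\Phi(\nu^t)-\Phi^*+A_t$$
satisfies $\mathbb E[\mathbf 1_{\mathcal E_t}Z_t]=O(\varepsilon_0)$ for a uniformly random $t$. By Markov's inequality and Lemma 4.5, $Z_t\le\varepsilon^3/3$ with probability at least $1-\varepsilon$. This gives the bound on the loss.

**Classification error.** On cluster $k$, the loss at clean margin $s$ is $(1-\eta_k)\ell(s)+\eta_k\ell(-s)$. By (A3), its derivative is at most $-\varepsilon/2$ for $s\le2\varepsilon$. A cluster with $\tilde y_k\nu_k^t\le\varepsilon$ therefore has excess loss at least $\varepsilon^2/2$. It follows that
$$\mathbb P\big(\tilde y_kf_t(x)\le0\big)\le\frac{2(\Phi(\nu^t)-\Phi^*)}{\varepsilon^2}+\frac{A_t}\varepsilon\le\varepsilon.$$
Adding the probability $\eta$ of a flipped label completes the proof. ∎

### A.7 Proof of Lemma 4.9

Put $s_k=\langle w,\mu_k\rangle$, so that $|s_k|\le1$. If $\hat\varphi_i$ are the coefficients of $\varphi$ in the orthonormal Hermite basis, then
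$$\mathbb E\varphi(Z+s)=\sum_i\hat\varphi_i\,s^i/\sqrt{i!}.$$
Let $q$ be an affine function with $|q(\mu_k)|\le1$ for all $k$. Then $q(\mu_k)s_k^i$ is a trigonometric polynomial of degree at most $i+1$ in $\pi k/n$. It is orthogonal to $(-1)^k$ when $i+1<n$. By Cauchy–Schwarz,
$$\big|\mathbb E[y\,q(\mu_k)\varphi(\langle w,x\rangle)]\big|\le\Big(\sum_{i\ge n-1}1/i!\Big)^{1/2}\le\iota_n.$$
Taking $q=1$ gives the first claim.

For the second, let $e'=e-\langle e,w\rangle w$ and write
$$\langle e,x\rangle=\langle e,w\rangle\langle w,x\rangle+\langle e',\mu_k\rangle+\langle e',z\rangle.$$
The first two terms contribute at most $\iota_n$ and $\rho\iota_n$. The last is centered and independent of $(k,\langle w,x\rangle)$. ∎

### A.8 Proof of Theorem 3.2

**Stochastic gradients.** Let $t^*$ be the first time at which $\mathcal E_t$ fails or $\|\hat a_t\|>H^{-C/40}$. For $t<t^*$, (6) and Lemma 4.7 apply. Here $\Sigma=I+(\rho^2/2)\Pi$. Since $g_L$ has degree $D$ and nonnegative coefficients,
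$$G_L(t)\succeq\tfrac12g_L(\tau_t)I,\qquad\|\Pi G_L(t)\Pi\|\le2(2\rho^2)^Dg_L(\tau_t).$$

Draw a fresh $v\sim\mathsf N(0,I_m)$ and put $w=Q(t)^\top v$, which has law $\mathsf N(0,G_L(t))$. With probability at least $1-e^{-n}$,
$$\frac{\rho^2\|\Pi w\|^2}{\|w\|^2}=O\Big(\frac{n\rho^{2(D+1)}}d\Big)=O\big(d^{\,c+2^L\beta-1}\big).$$
For small $c$ this is at most one, so $w$ is weak. By Lemma 4.1(a), Lemma 4.9, (2) and $m\le e^n$,
$$\|\mathbb E[y\psi(Q(t)x)]\|^2\le\mathbb E_{v,\bar b}\Big(\mathbb E\big[y\operatorname{sgn}(\langle w,x\rangle+\bar b)\big]\Big)^2+O(1/m)=O(1/m).$$

Recall that $2r_t=y_t-\tanh(f_t(x_t)/2)$, and note that $s\tanh(s/2)\ge0$. Lemma 4.5 then gives
$$\mathbb E_t\big[r_t\langle\hat a_t,\psi(Q(t)x_t)\rangle\big]\le m^{-1/10}.$$
Expanding $\|\hat a_{t+1}\|^2$ and summing up to the stopping time,
$$\mathbb E\|\hat a_{t^*\wedge T}\|^2\le2Tm^{-1/10}+\chi^2\sum_t\gamma_t^2\le3H^{-C/10}.$$
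By Markov's inequality and Lemma 4.5, $t^*>T$ with probability at least $1-1/d$. In that case $|f_t(x)|\le2H^{-C/40}$ for all $t\le T$ and $\|x\|\le d^2$. The bound on the loss follows from (2).

**Population gradients.** We show by induction that $\|W_l(t)-I\|\le m^{-1/4}$. Under this hypothesis $P_t$ is admissible. The conclusions of Steps 1 and 3 of Appendix A.3 then hold with
$$Q(t)=Q_0,\qquad\hat a_t=\chi\sum_{s<t}\gamma_s\,\mathbb E[r_s\psi(Q_0x)].$$
Indeed, averaging preserves the bounds on individual updates. Inputs with $\|x\|>d^2$ contribute at most $M^{O(1)}e^{-d/2}$, which is negligible by (A6).

For a unit vector $e$ and $\|x\|\le d^2$, these steps give
$$\langle\delta_l,e\rangle=\langle\xi(P_tx),W_L\cdots W_{l+1}e\rangle+O(m^{-6}).$$
By Lemma 4.2, it follows that $\|\mathbb E[r\,\delta_lu_{l-1}^\top]\|=O(d^2m^{-1/2})$. Summing over $T$ steps closes the induction.

The argument for stochastic gradients now applies with $G_L(t)=I$. The alignment ratio becomes $O(n\rho^2/d)$, which is at most one when $\beta<1$ and $c$ is small. ∎

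## B Proof of Theorem 3.3

**A martingale bound.** Let $c_s$ be predictable. Let $X_s$ be conditionally centered, with conditional sub-Gaussian norm at most one. Put $A_t=\sum_{s<t}c_s^2$. We claim that with probability at least $1-e^{-4n}$,
$$\Big|\sum_{s<t}c_sX_s\Big|=O\big(\sqrt{nA_t}\big)\qquad\text{for all }t\le e^n.\tag{10}$$

For each starting time $t_0$, consider the terms with $s\ge t_0$ and $A_{s+1}\le4A_{t_0+1}$. Their squared coefficients sum to at most $4A_{t_0+1}$, which is known at time $t_0$. By the maximal Azuma inequality and a union bound over $t_0$, all their partial sums are $O(\sqrt{nA_{t_0+1}})$ with the required probability. Now split $[0,t)$ greedily into such blocks. The values $A_{t_0+1}$ grow by a factor of at least four from block to block, so summing gives (10).

**One neuron.** Fix a neuron with weights $w_t$ and initialization scale $\sigma$. Let $I_t$ indicate that it is active on $x_t$. Then
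$$w_{t+1}=w_t+c_tr_tx_t,\qquad c_t=\alpha_ta_j(t)I_t.$$
We reveal $I_t$ before the rest of the sample, which makes $c_t$ predictable. We stop the process at the first time that $w_t$ is not weak.

With probability at least $1-e^{-2n}$, no neuron is ever active at a step where its conditional probability of being active is below $e^{-4n}$. We may therefore set $c_t=0$ at those steps. Gaussian tail bounds also give, with probability $1-O(e^{-2n})$ and for all neurons and steps,
$$\|x_s\|^2,\ \|w_0\|^2/\sigma^2\in[d/2,2d],$$
$$\|\Pi w_0\|/\sigma+\|\Pi z_s\|+|\langle w_s,z_s\rangle|/\|w_s\|=O(\sqrt n).$$

Conditioning on an event of probability at least $e^{-4n}$ increases a sub-Gaussian norm by a factor $O(\sqrt n)$. Moreover, $e^{4n}\iota_n\le e^{-n}$ for large $n$. Given $I_s=1$, Lemma 4.9 therefore has two consequences:

- The variable $y_s\langle U_i,x_s\rangle$ has sub-Gaussian norm $O(\rho\sqrt n)$ and mean $O(\rho e^{-n})$.
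- The variable $y_s\langle w_s,x_s\rangle/\|w_s\|$ has sub-Gaussian norm $O(\sqrt n)$ and mean $O(e^{-n})$.

Let $\bar A_t=\sigma^2+\sum_{s<t}c_s^2$. Apply (10) to the centered versions of these variables, with coefficients $c_s$ and $c_s\|w_s\|$ respectively. Their means and the deviations $r_s-y_s/2$ are handled by Cauchy–Schwarz, using $t\le e^n$ and the plateau condition. At every time on the plateau, up to and including the stopping time, we obtain
$$\|\Pi w_t\|=O\big(\rho n\sqrt{\bar A_t}\big)$$
and
$$\Big|\|w_t\|^2-\|w_0\|^2-\sum_{s<t}c_s^2r_s^2\|x_s\|^2\Big|=O\big(n\sqrt{\bar A_t}\big)\max_{s\le t}\|w_s\|.$$

On the plateau, $1/4\le|r_s|\le3/4$. Hence
$$d\bar A_t/32\le\|w_0\|^2+\sum_{s<t}c_s^2r_s^2\|x_s\|^2\le2d\bar A_t.$$
Since $n=o(\sqrt d)$, the estimate on $\|w_t\|^2$ first gives $\max_{s\le t}\|w_s\|\le2\sqrt{d\bar A_t}$, and then gives $\|w_t\|^2\ge d\bar A_t/64$. Therefore
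$$\frac{\rho\|\Pi w_t\|}{\|w_t\|}=O\Big(\frac{\rho^2n}{\sqrt d}\Big)<1$$
when $c<1/2-\beta$. So the stopping time is not reached on the plateau. A union bound extends this to all neurons, with total failure probability at most $e^{-n}$.

**The loss.** Subtract the constant $(b_j')_+$ from each neuron and use $\mathbb Ey=0$. Lemma 4.9 gives
$$\big|\mathbb E\big[y(\langle w_j,x\rangle+b_j')_+\big]\big|\le\iota_n\|w_j\|\le e^{-n}\|w_j\|.$$
The theorem follows from $\ell(s)\ge\log2-s/2$. ∎

## References

- [ACH18] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- [AL23] Z. Allen-Zhu, Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT, 2023.
- [AS20] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- [Ba+23] J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu. Learning in the presence of low-dimensional structure: A spiked random matrix perspective. NeurIPS, 2023.
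- [Bal+17] D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? ICML, 2017.
- [BH26] S. Bhandarkar, B. Hanin. Investigating the early signatures of feature learning in deep linear networks. arXiv:2610.37834.
- [BS26] D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- [Dan+25] Y. Dandi, L. Pesce, L. Zdeborová, F. Krzakala. The computational advantage of depth: Learning high-dimensional hierarchical functions with gradient descent. 2025.
- [Dan26] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- [FCB23] S. Frei, N. Chatterji, P. Bartlett. Random feature amplification: Feature learning and generalization in neural networks. JMLR, 2023. arXiv:2202.07626.
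- [GM26] Deep networks learn Gaussian mixtures at near optimal separation. arXiv:2612.17802.
- [Hao+21] J. HaoChen, C. Wei, J. Lee, T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. COLT, 2021.
- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- [Mae+20] H. Maennel et al. What do neural networks learn when trained with random labels? NeurIPS, 2020.
- [Mou+23] A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. Erdogdu. Gradient-based feature learning under structured data. NeurIPS, 2023.
- [NDL23] E. Nichani, A. Damian, J. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.
- [PSG17] J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: Theory and practice. NeurIPS, 2017.
- [Ref+21] M. Refinetti, S. Goldt, F. Krzakala, L. Zdeborová. Classifying high-dimensional Gaussian mixtures: Where kernel methods fail and neural networks succeed. ICML, 2021.
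- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- [RZG23] Y. Ren, M. Zhou, R. Ge. Depth separation with multilayer mean-field networks. ICLR, 2023.
- [SL22] I. Safran, J. Lee. Optimization-based separations for neural networks. COLT, 2022.
- [Xu+24] Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. ICLR, 2024.
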